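# A selective Separable Augmented Lagrangian Algorithm with an optimal global linear rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the decomposition of a solvable inclusion with $p$ maximal monotone blocks of total dimension $n$, coupled by a subspace. Lenoir and Mahey proved that the separable Augmented Lagrangian algorithm converges when its scaling matrices have bounded variation. We keep their subproblems, let the scaling matrices vary freely between two positive bounds, and use a new coordination step that selects the subproblems to be solved. The iterates converge, and a relative residual $3\epsilon$ is reached after at most $p+100\,n\ln(1/\epsilon)$ subproblem solutions. No differentiability, strong monotonicity or error bound is assumed. Coordination is supposed exact and its cost is not counted. For blocks of equal dimension and small $\epsilon$, the bound is optimal among deterministic methods up to a constant factor. We also show that, already in block dimension three, no deterministic method that solves all the subproblems at each iteration has a linear rate independent of $p$.

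**Keywords:** Augmented Lagrangian, Decomposition, Monotone operators, Oracle complexity

## Résumé

Nous modifions l'étape de coordination de l'algorithme de Lagrangien augmenté séparable pour qu'elle choisisse les sous-problèmes à résoudre. Pour des blocs maximaux monotones de dimension totale $n$, lorsqu'une solution existe et que les matrices d'échelle et leurs inverses restent bornées, $O(n\ln(1/\epsilon))$ résolutions suffisent, la coordination étant supposée exacte. Deux bornes inférieures pour les méthodes déterministes complètent ce résultat.

**Mots clés :** Lagrangien augmenté, Décomposition, Opérateurs monotones

## Introduction

The question behind this work is how many subproblems a decomposition method must solve when nothing is known about the conditioning of the problem.

The separable Augmented Lagrangian algorithm (SALA) derives from the Proximal Decomposition method [MOD95], a form of Douglas–Rachford splitting. Lenoir and Mahey [LM07] gave each subproblem its own scaling matrix. Their main convergence result, Proposition 7.2, allows the scaling $\Lambda_k$ to vary, provided that it has a positive definite limit and $\sum_k\|\Lambda_{k+1}-\Lambda_k\|<\infty$. It gives no rate. They obtain a rate free of the conditioning only locally, for a differentiable operator whose derivative at the solution is used as the scaling.

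Later work on splitting methods provides three kinds of rates. Without regularity, the residual can be made $O(1/k)$ after $k$ iterations [Kim21], which is optimal in unbounded dimension [PR22]. Linear rates hold under strong convexity and smoothness [GB17] or metric subregularity [Roc], and depend on the corresponding moduli. Superlinear rates hold locally, under differentiability assumptions or after identification of the active constraints [TP19, ZGU26, ZJ26].

Cutting-plane methods need no regularity, but they depend on the dimension. For a nonexpansive map on $\mathbb R^n$, $O(n\ln(1/\epsilon))$ evaluations give a relative residual $\epsilon$ [HKS99]. With $p$ blocks this means $O(pn\ln(1/\epsilon))$ subproblems, which is the best bound of this type that we know for monotone inclusions. The closest earlier result concerns minimization. Dong, Jiang, Lee, Padmanabhan and Ye [DJL+22] minimize a sum of Lipschitz convex functions of $m_i$ variables each with $O(n\ln(n/\epsilon))$ subgradients, where $n=\sum_i m_i$. A version with prescribed weights on the oracles appears in [GLP+24]. These methods rely on the epigraphs of the objective functions.

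We show that $O(n\ln(1/\epsilon))$ subproblems suffice for arbitrary maximal monotone blocks and arbitrary scalings between two positive bounds (Theorem 3.1). This gains a factor $p$ over [HKS99]. Compared with [DJL+22], it requires no objective function and has no factor $\ln n$. We also bound the number of times that *each* subproblem is solved. Compared with Proposition 7.2 of [LM07], the bounded variation assumption disappears and the conclusion includes a global linear rate.

The price is a different and heavier coordination step. Our bounds count subproblems only, and we make no claim about running time. Some change to the scheme is unavoidable: Theorem 4.2 shows that no deterministic scaling strategy gives such a rate if every subproblem is solved at every iteration.

Several ingredients are borrowed. The models are finite versions of Fitzpatrick's function [Fit88]. Cuts built from points of the graphs, free proximal parameters and the selection of blocks by their contribution to a cut occur in projective splitting [ES09, JE22]. Cutting at the barycentre of an exponentially tilted measure is used in [DJL+22], and is related to the entropic barrier [BE15]. The work is balanced between blocks by multiplicative weights.

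Section 1 states the problem and section 2 the algorithm. Section 3 contains the convergence analysis, and section 4 gives the two lower bounds.

## 1 Separable monotone problems with a coupling subspace

Let $T_i$ be a maximal monotone operator on $\mathbb R^{m_i}$, $m_i\ge1$, for $i=1,\dots,p$. Put $T=T_1\times\dots\times T_p$ and $n=\sum_i m_i$. Given a subspace $\mathcal A$ of $\mathbb R^n$, we look for $(y,u)$ such that

$$y\in\mathcal A,\qquad u\in\mathcal A^\perp,\qquad u\in T(y).\tag{P}$$

We assume throughout that (P) has a solution.

The operators are accessed only through subproblems. Given $(y_i,u_i)$ and a symmetric positive definite matrix $\Lambda_i$, *solving subproblem $i$* means finding the unique pair $(\tilde y_i,\tilde u_i)$ with

$$\tilde u_i\in T_i(\tilde y_i),\qquad \tilde u_i-u_i+\Lambda_i(\tilde y_i-y_i)=0.\tag{$SP_i$}$$

Consider for instance the minimization of $\sum_i f_i(x_i)$ subject to $\sum_i(G_ix_i-b_i)=0$, with $f_i$ convex. One takes $\mathcal A=\{y:\sum_i y_i=0\}$ and $T_i=\partial F_i$, where $F_i(y_i)=\inf\{f_i(x_i):G_ix_i-b_i=y_i\}$ is supposed proper and closed. Then $(SP_i)$ is the Augmented Lagrangian subproblem of [LM07].

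To measure accuracy, set

$$P=(I+T)^{-1},\qquad N=2P-I,\qquad R=\Pi_{\mathcal A}-\Pi_{\mathcal A^\perp},\qquad E=\tfrac12(I-RN).$$

The map $N$ acts blockwise, each $N_i$ is nonexpansive, and $R$ is a symmetric orthogonal matrix. Hence $E$ is monotone and 1-Lipschitz. With $\tilde y=P(s)$ and $\tilde u=s-\tilde y\in T(\tilde y)$, we have

$$E(s)=\Pi_{\mathcal A^\perp}\tilde y+\Pi_{\mathcal A}\tilde u,\qquad \|E(s)\|=\|\tilde y-\Pi_{\mathcal A}s\|.\tag{1}$$

Thus $\|E(s)\|$ is the primal-dual residual used to stop SALA. It vanishes exactly when $(\Pi_{\mathcal A}s,\Pi_{\mathcal A^\perp}s)$ solves (P).

After a translation, the starting point is $0$. We denote by $s^*$ the zero of $E$ of least norm and put $D=\|s^*\|$. In particular $\|E(0)\|\le D$. The algorithm does not use $D$.

## 2 A selective version of SALA

The scaling matrices may be chosen by any rule that respects the following bounds.

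**Assumption 2.1.** *A number $\kappa\ge2$ is given, and every scaling matrix satisfies $\kappa^{-1}I\preceq\Lambda_i\preceq\kappa I$.*

Such a $\kappa$ exists under the hypotheses of [LM07, Proposition 7.2]. The clipped updates of [LM07, section 7.2] satisfy Assumption 2.1 even when their averaging coefficients are not summable.

We fix $0<\epsilon\le1/\kappa$ and set

$$\beta=\frac{1-\epsilon}{1+\epsilon},\qquad \tau=\frac7{\epsilon^{5}},\qquad \eta=\frac1{100\ln(1/\epsilon)}.$$

### 2.1 Principle

The algorithm approximates the fixed point $s^\epsilon$ of the contraction $\beta RN$. This is a Tikhonov regularization of (P), and the next lemma is classical.

**Lemma 2.1.** *We have $\|s^\epsilon\|\le\|E(0)\|/\epsilon$ and $\|E(s^\epsilon)\|\le2\epsilon D$. Moreover $s^\epsilon\to s^*$ as $\epsilon\to0$.*

*Proof.* The fixed point equation reads $E(s^\epsilon)=-\frac{\epsilon}{1-\epsilon}s^\epsilon$. Monotonicity of $E$ between $s^\epsilon$ and $0$ gives the first bound. Monotonicity between $s^\epsilon$ and $s^*$ gives $\|s^\epsilon\|\le D$, hence the second. As $\epsilon\to0$, every cluster point of $s^\epsilon$ is a zero of $E$ of norm at most $D$, so it equals $s^*$. □

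For pairs $w=(a,b)$ and $w'=(a',b')$, in one block or in the whole space, define

$$[w,w']=\langle a,a'\rangle-\langle b,b'\rangle,\qquad q(w)=[w,w].$$

The notation $\|w\|$ still denotes the Euclidean norm. Let

$$\Gamma_i=\{(a,\beta N_i(a)):a\in\mathbb R^{m_i}\},\qquad \mathcal L=\{(s,Rs):s\in\mathbb R^n\}.$$

The subspace $\mathcal L$ is its own orthogonal for $[\cdot,\cdot]$. In particular

$$\sum_i[w_i,w_i']=0\qquad\text{for all }w,w'\in\mathcal L.\tag{2}$$

The point $w^*=(s^\epsilon,Rs^\epsilon)$ lies in $\mathcal L$, and $w_i^*\in\Gamma_i$ for all $i$.

To each $g\in\Gamma_i$ we attach the affine function

$$\ell_g(w)=q(w)-q(w-g)=2[w,g]-q(g).$$

**Lemma 2.2.** *For $g,g'\in\Gamma_i$ and $w\in\mathbb R^{2m_i}$,*

$$q(g-g')\ge\epsilon\|g-g'\|^2,\qquad \ell_g(w)\le\ell_{g'}(w)+\epsilon^{-1}\|w-g'\|^2.$$

*Proof.* Write $g-g'=(a,b)$, so that $\|b\|\le\beta\|a\|$. The first inequality is $(1-\epsilon)\|a\|^2\ge(1+\epsilon)\|b\|^2$, which follows from $\beta^2\le\beta$. Then

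$$\ell_g(w)-\ell_{g'}(w)=2[w-g',g-g']-q(g-g')\le2\|w-g'\|\|g-g'\|-\epsilon\|g-g'\|^2,$$

and the right side is at most $\epsilon^{-1}\|w-g'\|^2$. □

**Lemma 2.3.** *Given $w=(a,b)\in\mathbb R^{2m_i}$, solve $(SP_i)$ with*

$$y_i=\tfrac12(a+b/\beta),\qquad u_i=\tfrac12(a-b/\beta),\tag{3}$$

*and put $g=(\tilde y_i+\tilde u_i,\ \beta(\tilde y_i-\tilde u_i))$. Under Assumption 2.1, $g\in\Gamma_i$ and $\ell_g(w)\ge q(w)$.*

*Proof.* We have $N_i(\tilde y_i+\tilde u_i)=\tilde y_i-\tilde u_i$, so $g\in\Gamma_i$. With $d=\tilde y_i-y_i$,

$$q(g-w)=\|(I-\Lambda_i)d\|^2-\beta^2\|(I+\Lambda_i)d\|^2.$$

This is nonpositive, because $|1-\lambda|\le\beta(1+\lambda)$ for all $\lambda\in[\epsilon,1/\epsilon]$. □

Lemma 2.3 tells us *before solving* which subproblems will be useful. Suppose that $w\in\mathcal L$ and $\sum_i c_i\le0$. By (2), some block satisfies $c_i\le q(w_i)$. Solving that block alone yields an inequality $c\ge\ell_g(\cdot)$ that is active or violated at $(w_i,c_i)$.

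### 2.2 The coordination problem

Block $i$ keeps a finite nonempty bundle $\mathcal B_i\subset\Gamma_i$, the model $\varphi_i=\max_{g\in\mathcal B_i}\ell_g$, and a weight $\mu_i>0$. For $\xi\in\mathcal L$ and $t\in[1,\tau]$, define

$$V_i(w)=t\varphi_i(w)+\tfrac12\|w\|^2-[\xi_i,w],\qquad Z_i=(2\pi\mu_i)^{-m_i}\int_{\mathbb R^{2m_i}}e^{-V_i(w)/\mu_i}\,dw.$$

The coordination problem is

$$\Psi=\min_{\xi\in\mathcal L,\ 1\le t\le\tau}H(\xi,t),\qquad H(\xi,t)=\sum_i\mu_i\ln(Z_i/t).\tag{4}$$

The function $H$ is smooth and convex. By the Gibbs variational formula,

$$\mu_i\ln Z_i=\max_\nu\Big\{\int\big([\xi_i,w]-t\varphi_i(w)\big)\,d\nu-\mu_i\,\mathrm{KL}\big(\nu\,\|\,\mathcal N(0,\mu_iI)\big)\Big\}.\tag{5}$$

Here $\nu$ ranges over probability measures, $\mathcal N$ denotes a Gaussian law, and KL is the relative entropy. The functions $\varphi_i$ are Lipschitz. For $\xi_i=(a,b)$, the choice $\nu=\mathcal N((a,-b),\mu_iI)$ therefore gives $\mu_i\ln Z_i\ge\frac12\|\xi_i\|^2-O(1+\|\xi_i\|)$. So the minimum in (4) is attained.

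At a minimizer, let $\mathbb E_i$ be the expectation for the probability density proportional to $e^{-V_i/\mu_i}$, and set

$$\bar w_i=\mathbb E_i\,w,\qquad \bar c_i=\mathbb E_i\,\varphi_i(w)+\mu_i/t.\tag{6}$$

We say that block $i$ is *due* if $\bar c_i\le q(\bar w_i)$.

For almost every $w$, a single element of $\mathcal B_i$ attains the maximum defining $\varphi_i(w)$. We denote it by $g_i(w)$.

### 2.3 Algorithm

---

**Algorithm 1** Selective SALA

**Require:** $0<\epsilon\le1/\kappa$

1. Solve each $(SP_i)$ with $y_i=u_i=0$ and $\Lambda_i=I$. If $E(0)=0$, return $0$.
2. For all $i$, set $\mathcal B_i\leftarrow\{(0,\beta N_i(0))\}$ and $\mu_i\leftarrow\mu_0:=\|E(0)\|^2/(n\epsilon^2)$.
3. Solve (4) and compute (6).
4. If no block is due, return $\bar s$, where $\bar s_i$ is the first component of the pair $\mathbb E_i\,g_i(w)$.
5. Choose any nonempty set of due blocks. **For all** $i$ in this set:
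   - choose $\Lambda_i$ and solve $(SP_i)$ with the data (3) for $w=\bar w_i$;
   - add the resulting point $g$ to $\mathcal B_i$;
   - set $\mu_i\leftarrow(1+\eta/m_i)\mu_i$.
6. Go to 3.

---

The subproblems chosen in step 5 can be solved in parallel.

## 3 Convergence analysis with variable scaling matrices

Assumption 2.1 holds throughout this section, and we may suppose $E(0)\neq0$. Let $W=\sum_i m_i\mu_i$. Its initial value is $W_0=n\mu_0=\|E(0)\|^2/\epsilon^2$. By Lemma 2.1,

$$\|w^*\|^2=2\|s^\epsilon\|^2\le2W_0.\tag{7}$$

### 3.1 Number of subproblems

We first bound the total decrease of $\Psi$ from its initial value $\Psi_0$.

**Lemma 3.1.** *At every iteration, $\Psi_0-\Psi\le22.5\,W\ln(1/\epsilon)$.*

*Proof.* Let $g^0=(0,\beta N(0))$. The initial models are affine, and a Gaussian integral gives

$$\Psi_0\le H(0,1)=q(g^0)+2\|g^0\|^2=\|g^0\|^2\le4\|E(0)\|^2\le W_0.$$

Now take any iteration and any admissible $(\xi,t)$. In (5), choose $\nu=\mathcal N(w_i^*,\sigma^2\mu_iI)$ with $\sigma^2=\epsilon/\tau<1$. Lemma 2.2 with $g'=w_i^*$ gives

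$$\int\varphi_i\,d\nu\le q(w_i^*)+2m_i\mu_i/\tau.$$

The entropy term is

$$\tfrac12\|w_i^*\|^2+m_i\mu_i(\sigma^2-1-\ln\sigma^2)\le\tfrac12\|w_i^*\|^2+m_i\mu_i\ln(\tau/\epsilon).$$

Sum over $i$. The terms $[\xi_i,w_i^*]$ and $q(w_i^*)$ cancel by (2). With (7) and $\sum_i\mu_i\le W$, we get

$$H(\xi,t)\ge-W_0-W\big(2+\ln(\tau/\epsilon)+\ln\tau\big).$$

Since $W_0\le W$, it follows that $\Psi_0-\Psi\le W\big(4+\ln49+11\ln(1/\epsilon)\big)$. Finally, $4+\ln49\le11.5\ln2\le11.5\ln(1/\epsilon)$. □

**Lemma 3.2.** *For fixed $\mathcal B_i$, $\xi$ and $t\geq 1$, the term $\mu_i\ln(Z_i/t)$ is nonincreasing in $\mu_i$.*

*Proof.* The claim is clear for $-\mu_i\ln t$. Let $\mu<\mu'$. Let $\nu'$ attain (5) for the weight $\mu'$, and let $v$ be its mean. Let $\nu$ be the image of $\nu'$ under $w\mapsto v+\sqrt{\mu/\mu'}\,(w-v)$.

The two measures have the same mean, and $\int\varphi_i\,d\nu\le\int\varphi_i\,d\nu'$ by convexity. Relative entropy is invariant under affine bijections, so

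$$\mathrm{KL}(\nu\,\|\,\mathcal N(v,\mu I))=\mathrm{KL}(\nu'\,\|\,\mathcal N(v,\mu'I))=:K\ge0.$$

The entropy terms in (5) are then $\frac12\|v\|^2+\mu K$ for $(\nu,\mu)$ and $\frac12\|v\|^2+\mu'K$ for $(\nu',\mu')$. The value of (5) at $\mu$ is thus at least its value at $\mu'$. □

We use Grünbaum's inequality in its log-concave form [LV07]: *for a log-concave probability density on $\mathbb R^d$, every closed half-space containing the barycentre has probability at least $1/e$.*

**Lemma 3.3.** *Step 5 decreases $\Psi$ by at least $0.45\sum\mu_i$, where the sum runs over the chosen blocks and the weights are taken before their update.*

*Proof.* Keep $(\xi,t)$ fixed at the current minimizer. For a chosen block $i$, consider the log-concave function of $(w,c)$

$$\exp\Big(-\frac{tc+\frac12\|w\|^2-[\xi_i,w]}{\mu_i}\Big)\,\mathbf 1_{\{c\ge\varphi_i(w)\}}.$$

Integration in $c$ shows that its mass is $(\mu_i/t)(2\pi\mu_i)^{m_i}Z_i$ and that its barycentre is $(\bar w_i,\bar c_i)$.

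Adding $g$ to the bundle removes the half-space $\{c<\ell_g(w)\}$. The block is due, so Lemma 2.3 gives $\bar c_i\le q(\bar w_i)\le\ell_g(\bar w_i)$. Hence $Z_i$ is multiplied by at most $1-1/e<e^{-0.45}$.

By Lemma 3.2, the update of the weights does not increase $H(\xi,t)$. Minimizing again can only lower the value. □

**Proposition 3.1.** *We have $W\le2W_0$ throughout, and Algorithm 1 stops. The number $k_i$ of solutions of subproblem $i$ in step 5 satisfies*

$$\sum_ik_i\le100\,n\ln\frac1\epsilon,\qquad k_i\le102\,m_i\ln\frac1\epsilon\,\ln\Big(1+\frac n{m_i}\Big).$$

*Proof.* Solving block $i$ increases $W$ by $\eta\mu_i$. By Lemmas 3.3 and 3.1, at every iteration

$$45\ln(1/\epsilon)\,(W-W_0)=\frac{0.45}{\eta}(W-W_0)\le\Psi_0-\Psi\le22.5\,W\ln(1/\epsilon).$$

Hence $W\le2W_0$, which can be written

$$\sum_im_i\big((1+\eta/m_i)^{k_i}-1\big)\le n.$$

Bernoulli's inequality gives $\eta\sum_ik_i\le n$, so the algorithm stops. Keeping a single term and using $\ln(1+x)\ge x/(1+x)$ gives $k_i\le(1+m_i/\eta)\ln(1+n/m_i)$, which implies the second bound. □

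### 3.2 Accuracy of the returned point

**Proposition 3.2.** *The output of Algorithm 1 satisfies $\|\bar s-s^\epsilon\|\le\epsilon\|E(0)\|$.*

*Proof.* Consider the last minimizer $(\xi,t)$. The derivative of $H$ with respect to $\xi$ in a direction $d\in\mathcal L$ is $[d,\bar w]$. It vanishes for all such $d$, so $\bar w\in\mathcal L$.

No block is due, hence $\sum_i\bar c_i>\sum_iq(\bar w_i)=0$. Since $\partial H/\partial t=-\sum_i\bar c_i$, we conclude that

$$t=\tau,\qquad-\sum_i\mathbb E_i\varphi_i(w)\le W/\tau.\tag{8}$$

The function $V_i$ is locally Lipschitz and grows quadratically. Integration by parts gives $\mathbb E_i\langle\nabla V_i(w),w-w_i^*\rangle=2m_i\mu_i$. As $\langle w,w-w_i^*\rangle\ge-\frac14\|w_i^*\|^2$, we obtain

$$\tau\,\mathbb E_i\langle\nabla\varphi_i(w),w-w_i^*\rangle\le2m_i\mu_i+\tfrac14\|w_i^*\|^2+[\xi_i,\bar w_i-w_i^*].\tag{9}$$

Near almost every $w$, the model $\varphi_i$ coincides with the affine function $\ell_{g_i(w)}$. By Lemma 2.2,

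$$\epsilon\|g_i(w)-w_i^*\|^2\le q(w_i^*)-\ell_{g_i(w)}(w_i^*)=q(w_i^*)-\varphi_i(w)+\langle\nabla\varphi_i(w),w-w_i^*\rangle.$$

Take expectations and sum over $i$. Jensen's inequality, together with (2), (7), (8), (9) and $W\le2W_0$, yields

$$\epsilon\|\bar s-s^\epsilon\|^2\le\frac{3W+\frac14\|w^*\|^2}{\tau}\le\frac{7W_0}{\tau}=\epsilon^3\|E(0)\|^2.\qquad\square$$

### 3.3 Global convergence rate

To obtain an infinite sequence, run Algorithm 1 successively with $\epsilon_j=\kappa^{-2^j}$, $j=0,1,\dots$, performing step 1 only once. Let $s^k$ be the latest output available after $k$ subproblem solutions.

**Theorem 3.1.** *Let the $T_i$ be maximal monotone, let (P) have a solution, and let Assumption 2.1 hold.*

*(i) For $0<\epsilon\le1/\kappa$, Algorithm 1 returns a point with $\|E(\bar s)\|\le3\epsilon D$ after at most*

$$p+100\,n\ln(1/\epsilon)$$

*subproblem solutions. Subproblem $i$ is solved at most $1+102\,m_i\ln(1/\epsilon)\ln(1+n/m_i)$ times.*

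*(ii) The pairs $(\Pi_{\mathcal A}s^k,\Pi_{\mathcal A^\perp}s^k)$ converge to the solution of (P) of least norm, and for $k>p+100\,n\ln\kappa$,*

$$\|E(s^k)\|\le4D\exp\Big(-\frac{k}{400\,n}\Big).$$

*Proof.* Since $E$ is 1-Lipschitz, Lemma 2.1 and Proposition 3.2 give $\|E(\bar s)\|\le2\epsilon D+\epsilon\|E(0)\|\le3\epsilon D$. The counts are those of Proposition 3.1. This proves (i).

Lemma 2.1 and Proposition 3.2 also show that the successive outputs converge to $s^*$. For $k$ as in (ii), run $0$ is finished. If $j$ is the last finished run, then

$$k\le p+100\,n\ln\kappa\sum_{l=0}^{j+1}2^l\le n+400\,n\ln(1/\epsilon_j).$$

Thus $3\epsilon_j\le3e^{1/400}e^{-k/(400n)}\le4e^{-k/(400n)}$. □

**Remark 3.1.** One iteration of SALA solves $p$ subproblems. For the same amount of subproblem work, the bound in (ii) decreases by the factor $\exp(-1/(400\bar m))$, where $\bar m=n/p$ is the mean block dimension. This factor does not depend on $T$, on $\mathcal A$, on $\kappa$ or on the number of blocks.

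**Remark 3.2.** The rate concerns the residual. If $\operatorname{dist}(s,E^{-1}(0))\le C\|E(s)\|$ near $s^*$, the distance to the solution set has the same asymptotic rate, and $C$ affects only the constant in front. On smooth problems, the local methods cited in the introduction may be asymptotically faster.

## 4 Two examples

In this section, a *method* is a deterministic procedure that knows $\mathcal A$ and the block dimensions. It chooses each subproblem and its data $(\Lambda_i,y_i,u_i)$ from the previous answers, and finally returns a point $s$. Its other computations are unrestricted.

### 4.1 First example: on the optimality of the rate

We adapt the resisting oracle of Nemirovski and Yudin [NY83] to the subproblems $(SP_i)$.

**Theorem 4.1.** *Let $m,p\ge1$ and $n=mp$. For every method that solves at most $k$ subproblems under Assumption 2.1, there is a convex minimization problem of the form (P), with $p$ blocks of dimension $m$ and $D>0$, on which*

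$$\|E(s)\|\ge\frac{D}{10^5\kappa m^2}\,e^{-13k/n}.$$

*Proof.* Put $L=\lfloor2k/n\rfloor+1$, $\rho=1/8$, $\delta=\rho^{2L}/m$ and $\alpha=\delta/(4\kappa)$. Take $\mathcal A=\mathbb R^n$ and $T_i=\partial F_i$. Each $F_i$ will be $\alpha$ times the maximum of $0$ and of $mL$ convex 1-Lipschitz pieces. We describe one block and omit its index.

*Construction.* The *centre* of a query is $x=y+\Lambda^{-1}u$. Since $\|\tilde u\|\le\alpha$, the answer satisfies $\|\tilde y-x\|\le\delta/4$.

Group the first $mL$ queries into levels $l=0,\dots,L-1$ of $m$ queries each, and let $c^0=0$. At the $j$-th query of level $l$, choose a coordinate $\iota$ that maximizes $|x_\iota-c_\iota^l|$ among those not yet used at this level. Set $c_\iota^{l+1}=c_\iota^l\pm3\rho^l$, with the sign that moves away from $x_\iota$. Add the piece

$$y\mapsto\rho^l\big(|y_\iota-c_\iota^{l+1}|-\rho^l(1+j/m)\big),$$

and answer with the pieces defined so far. After $mL$ queries the function no longer changes.

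*Consistency.* By the choice of $\iota$, the later pieces of level $l$ are smaller at $x$ than the new piece by at least $\rho^{2l}/m$.

Let $A=\|x-c^{l+1}\|_\infty\ge3\rho^l$. This maximum is attained at a coordinate already used at this level. So some existing piece is at least $\rho^l(A-2\rho^l)\ge\rho^lA/3$ at $x$.

For $l'>l$ we have $\|c^{l'}-c^{l+1}\|_\infty\le\frac37\rho^l$. Every piece of a later level is therefore at most $\rho^{l+1}(A+\frac37\rho^l)\le\rho^lA/7$ at $x$.

All future pieces thus lie at least $\delta$ below the current maximum at $x$. They do not change $F$ within distance $\delta/2$ of $x$, so the answer remains correct.

*The residual.* All pieces are negative at $c^L$, so $c^L$ minimizes $F$ and $F(c^L)=0$. Also $F(0)>0$. Hence $0<D\le4\sqrt n$.

At each of the first $mL$ queries, $F(\tilde y)\ge\alpha(\rho^lA/3-\delta/4)\ge\alpha\rho^lA/4$ and $\|\tilde y-c^L\|\le2\sqrt m\,A$. By convexity, $\|\tilde u\|\ge\alpha\rho^L/(8\sqrt m)$.

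At least $p/2$ blocks receive fewer than $mL$ queries. In each of them, treat the output $s_i$ as the centre of one more query with $\Lambda=I$, then complete the construction with arbitrary queries. Here $E(s)=\tilde u$, so

$$\frac{\|E(s)\|}{D}\ge\frac{\sqrt{p/2}\;\alpha\rho^L}{32\sqrt{mn}}=\frac{8^{-3L}}{128\sqrt2\,\kappa m^2}.$$

The claim follows from $L\le2k/n+1$. □

For $\epsilon\le(10^5\kappa m^2)^{-2}$, a relative residual $\epsilon$ therefore requires at least $\frac n{26}\ln(1/\epsilon)$ subproblems in the worst case. This matches the total count of Theorem 3.1 up to a constant. We do not know whether the factor $\ln(1+n/m_i)$ is needed in the bound for a single block.

### 4.2 Second example: on the need to select the subproblems

A method is *synchronous* if it proceeds in rounds. In each round it solves at most one subproblem per block, with data depending only on earlier rounds. No bound on its scaling matrices is imposed. This covers the block-scaled algorithms of [LM07] with any deterministic scaling or relaxation rule based on previous answers.

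**Theorem 4.2.** *There is an absolute constant $C$ with the following property. For every $r\ge2$ and every synchronous method with $r$ rounds, there is a solvable problem (P) on which*

$$\|E(s)\|\ge r^{-C}D>0.$$

*It has at most $r^C$ blocks, of dimension at most three, and each $T_i$ is the normal cone operator of a polyhedron.*

The proof hides a path in a layered network, as in pointer chasing [NW93]. Each arc is spread over many blocks so that errors do not grow exponentially along the path.

*Proof.* Let $K=16r$, and let $M$ be a prime with $4(r+1)K^2\le M\le8(r+1)K^2$.

*A cone with $K$ switches.* Put $v_a=(1,a,a^2)$ for $a=1,\dots,K$. For $S\subset\{1,\dots,K\}$, let $\mathcal C(S)$ be the cone generated by the vectors $v_a+v_b$ with $a\ne b$ and the vectors $v_a$ with $a\in S$. Switch $a$ is *on* if $a\in S$.

An answer $(\tilde y,\tilde u)$ for the normal cone of $\mathcal C(\emptyset)$ *reads* switch $a$ if $\langle\tilde u,v_a\rangle>0$. Since $\langle\tilde u,v_a+v_b\rangle\le0$ for $a\neq b$, an answer reads at most one switch. If it reads no element of $S$, then $\tilde u$ is in the polar of $\mathcal C(S)$, and the answer is also correct for $\mathcal C(S)$.

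Let $h_a$ be the linear form with $h_a(v_b)=2(b-a)^2-1$ for all $b$. It equals $-1$ at $v_a$ and lies in $[1,2K^2]$ at the other $v_b$. Hence

$$h_a\ge0\ \text{ on }\mathcal C(S)\qquad\text{if }a\notin S.\tag{10}$$

*The problem.* Let $\mathcal V$ be the set of lines of the plane $\mathbb F_M^2$ whose slope $a(f)$ belongs to $\{1,\dots,K\}$. Each line has $M$ points, each point lies on one line of each slope, and two lines share at most one point.

Form a network with $r+2$ layers, each a copy of $\mathcal V$. It has an arc $e=(j,f,f')$ from every node $f$ of layer $j$ to every node $f'$ of layer $j+1$. Fix a source $f_1$ in layer 1. The blocks and their constraint sets are:

- a scalar $y_0\in\{1\}$;
- for each arc $e=(j,f,f')$, a scalar $x_e\ge0$, and scalars $z_{e,\omega}\ge0$ and $z'_{e,\omega}\ge0$ for each point $\omega\in f$;
- for each $j\le r+1$, $f'\in\mathcal V$ and $\omega\in\mathbb F_M^2$, a vector $y_{j,f',\omega}\in\mathcal C(S_{j,f',\omega})$. We call this a cone of layer $j$.

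The subspace $\mathcal A$ is defined by the following equations. The outflow of $x$ is $y_0$ at $f_1$ and zero at the other nodes of layer 1. Flow is conserved in layers $2,\dots,r+1$. Finally,

$$z_{e,\omega}+z'_{e,\omega}=x_e,\qquad\sum_{\omega\in f}z_{e,\omega}=\frac M2x_e,\qquad y_{j,f',\omega}=\sum_{f\ni\omega}z_{(j,f,f'),\omega}\,v_{a(f)}.$$

Only the sets $S_{j,f',\omega}$ are hidden. The arc $(j,f,f')$ owns $M$ switches, namely switch $a(f)$ of the blocks $(j,f',\omega)$ with $\omega\in f$. Every switch belongs to exactly one arc.

*The answers.* The switches of layer $j$ stay off during rounds $1,\dots,j-1$. These rounds read at most a fraction $r/K=1/16$ of them. Call a node of layer $j$ *fresh* if these rounds read at most $1/8$ of the switches of its outgoing arcs. Then at least half of the nodes are fresh, and $f_1$ is fresh. Call an arc leaving layer $j$ *available* if these rounds read at most half of its switches. At least $3/4$ of the arcs leaving a fresh node are available.

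In round $j\le r$, suppose that a fresh node $f_j$ has been chosen. First answer the queries to the cones of later layers, with all switches off. This determines the fresh nodes of layer $j+1$. Since $3/4+1/2>1$, some available arc leads from $f_j$ to a fresh node $f_{j+1}$. Turn on all unread switches of this arc. The cones of layer $j$ are now final, and all earlier answers remain correct. Answer the other queries of the round with the final sets.

After round $r$, the method returns $s$. At least two available arcs leave $f_{r+1}$. Turning on the unread switches of one or the other gives two problems, with different end nodes $f_{r+2}$. Both are consistent with all the answers.

Both problems are solvable. Send a unit flow along $f_1,\dots,f_{r+2}$. On each arc of this path, divide $M/2$ equally among the $z_{e,\omega}$ whose switch is on. There are at least $M/2$ of them, so $z_{e,\omega}\le1$. This gives a feasible $y$, and $(y,0)$ solves (P). The number of blocks and $D$ are bounded by polynomials in $r$, and $D\ge1$.

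*The residual.* Let $\varepsilon$ be the larger of the two residuals of $s$. By (1), the point $\Pi_{\mathcal A}s$ is within $\varepsilon$ of the constraint sets of both problems. We use the above names for its coordinates. We write $\lesssim$ for an inequality that holds up to an additive error of $\varepsilon$ times a fixed polynomial in $r$.

Fix one of the two problems. If $e=(j,f_j,f')$ with $f'\ne f_{j+1}$, all switches of $e$ are off. For $\omega\in f_j$, apply (10) with $a=a(f_j)$ to the block $(j,f',\omega)$. This gives

$$z_{e,\omega}\lesssim2K^2\sum_{f\ni\omega,\ f\ne f_j}x_{(j,f,f')}.$$

Sum over $\omega\in f_j$. Each line $f\neq f_j$ appears at most once, and $4K^2/M\le1/(r+1)$. Hence

$$x_{(j,f_j,f')}\lesssim\frac1{r+1}\sum_{f\ne f_j}x_{(j,f,f')}.\tag{11}$$

Let $X_j$ be the total flow through the nodes of layer $j$ other than $f_j$. Then $X_1=0$, and summing (11) over $f'\ne f_{j+1}$ gives

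$$X_{j+1}\lesssim\Big(1+\frac1{r+1}\Big)X_j.$$

The product of these $r+1$ factors is less than $3$, so $X_{r+2}\lesssim0$.

This holds for both problems. The sum of their two values of $X_{r+2}$ is $y_0$ plus the flow into the nodes of the last layer other than the two end nodes. Therefore $1\lesssim0$, which means that $\varepsilon$ is at least the inverse of a fixed polynomial in $r$. Together with the bound on $D$, this proves the theorem. □

On these problems the synchronous method may solve every subproblem $r$ times, and its relative residual is still at least $r^{-C}$. By Theorem 3.1, Algorithm 1 with $\Lambda_i=I$ goes below that residual with $O(\ln r)$ solutions per block on average, and $O(\ln^2r)$ for every block.
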